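# A SHARP REWARD-WEIGHT THRESHOLD FOR EXACTLY SOLVED, SHANNON-REGULARIZED MD-AIRL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mirror descent adversarial inverse reinforcement learning (MD-AIRL) trains its agent on a proximal reward, weighted by $\lambda$, plus the logit of a state discriminator. Its $\mathcal O(1/T)$ guarantee covers the first term alone. We determine how far the guarantee extends to the sum, for finite MDPs with Shannon regularization, an exact state discriminator and exactly solved policy steps. Let $\gamma$ be the discount factor and $H=\gamma/(1-\gamma)$. The algorithm converges for all such problems, all full-support experts and initial policies, and all vanishing non-summable step sizes if and only if $\lambda\ge H$. For $\lambda=(1-\delta)H$, we construct an MDP with $\mathcal O(1/\delta)$ states on which the error grows exponentially. This happens from an open set of initial policies, with perfect expert estimates, under every sufficiently small step-size schedule. With vanishing step sizes, such growth requires at least $1/\delta$ states. Local analysis misses the threshold by a factor of two: for small step sizes, the expert is locally attracting whenever $\lambda>H/2$.

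## 1 INTRODUCTION

Adversarial imitation learning alternates between fitting a discriminator and improving a policy on the reward that it defines (Ho & Ermon, 2016; Fu et al., 2018). Han et al. (2022) stabilize this loop with mirror descent (MD). At each iteration they move a target policy $\phi_t$ from the agent toward an estimate of the expert, by a step $\eta_t$. They state convergence under

$$\eta_t\to0,\qquad \sum_t\eta_t=\infty, \tag{1}$$

with rate $\mathcal O(1/T)$ for $\eta_t=4/(t+1)$.

Their analysis takes the next agent policy to be $\phi_t$. Their algorithm, MD-AIRL, adds a second reward that encourages the state distributions to match. With Shannon regularization, the agent receives

$$\lambda\log\phi_t(a|s)+\log\frac{\rho_E(s)}{\rho_t(s)}, \tag{2}$$

where $\rho_E$ and $\rho_t$ are the state distributions of the expert and the agent. The second term does not shrink with $\eta_t$. We ask for which $\lambda$ the convergence theorem survives it.

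Two standard arguments suggest different answers. Relative smoothness suggests $\lambda\ge H$, but it is only a sufficient condition. Linearization at the expert suggests $\lambda>H/2$. For Euclidean gradient descent on smooth convex functions, the more permissive answer is globally correct. We show that here the conservative answer is exact.

**Our Contributions.** We assume Shannon regularization, an exact state discriminator and exact policy steps.

- Our main result is a family of MDPs on which MD-AIRL with small step sizes diverges exponentially, for every $\lambda<H$ (Theorem 2 and Section 5).
- We show that the number of states in this family is optimal up to a universal constant (Proposition 1).
- For $\lambda\ge H$, we extend the $\mathcal O(1/T)$ rate to the full reward (2), allowing bounded, centered noise in the logits of the expert estimates (Theorem 1).
- We prove local convergence for $\lambda>H/2$ with exact estimates and small step sizes (Proposition 2).

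We also show that, for the other regularizers used by Han et al., no $\lambda$ makes every expert locally stable (Proposition 3).

## 2 PRELIMINARIES

**Notation.** An MDP has $S<\infty$ states, all reachable, a transition kernel $P$, an initial distribution $\nu$, and a discount $\gamma\in(0,1)$. Action sets are finite and may depend on the state. For a stationary policy $\pi$, let

$$\rho_\pi(s)=(1-\gamma)\sum_{i\ge0}\gamma^i\Pr\nolimits_\pi(s_i=s),\qquad q_\pi(s,a)=\rho_\pi(s)\pi(a|s).$$

We write $\pi^s=\pi(\cdot|s)$ and $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$. The expert $\pi_E$ and the initial policy $\pi_1$ have full support. Put

$$H=\frac{\gamma}{1-\gamma},\qquad \alpha=\frac H\lambda,\qquad \mu=\min_s\rho_E(s)>0 .$$

**Divergences.** The normalized cumulative Bregman divergence of the Shannon regularizer is

$$D(\pi\|\pi')=\sum_s\rho_\pi(s)\,\mathrm{KL}(\pi^s\|\pi'^s).$$

We measure the error of the agent by $A_t=D(\pi_E\|\pi_t)$.

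## 3 MD-AIRL AS A PROXIMAL ITERATION

**Update rules.** Fix deterministic step sizes $\eta_t\ge0$ and expert estimates $\bar\pi_t$. Solving the state discriminator, the MD target and the regularized RL problem in Algorithm 1 of Han et al. exactly gives

$$b_t=\log\frac{\rho_E}{\rho_t},\qquad \phi_t\propto\pi_t^{1-\eta_t}\bar\pi_t^{\eta_t},\qquad \pi_{t+1}=\operatorname*{argmax}_\pi\big\{\langle\rho_\pi,b_t\rangle-\lambda D(\pi\|\phi_t)\big\}. \tag{3}$$

As in that algorithm, $b_t$ stays fixed during the policy step.

**Expert estimates.** We call the estimates *exact* if $\bar\pi_t=\pi_E$. We call them *centered* if $\bar\pi_t(a|s)\propto\pi_E(a|s)e^{\xi_t(s,a)}$, where $\|\xi_t\|_\infty\le B$ and $\xi_t$ has mean zero given the past.

The following facts are known (Geist et al., 2019; Moulin & Neu, 2023).

**Lemma 1** (Proximal identities). *Let $\pi'$ have full support.*

*(a) For every $\pi$, $\mathrm{KL}(\rho_\pi\|\rho_{\pi'})\le H\,D(\pi\|\pi')$.*

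*(b) The maximizer in (3) is $\pi_{t+1}\propto\phi_te^{\alpha Pv}$, where $v$ is the fixed point of the sup-norm $\gamma$-contraction*

$$(\mathcal Tv)(s)=(1-\gamma)b_t(s)+\frac\gamma\alpha\log\sum_a\phi_t(a|s)e^{\alpha Pv(s,a)} .$$

*If $J_t$ is the maximum value, then every $\pi$ satisfies*

$$\langle\rho_\pi,b_t\rangle-\lambda D(\pi\|\phi_t)=J_t-\lambda D(\pi\|\pi_{t+1}). \tag{4}$$

## 4 ANALYSES ON REWARD WEIGHTS, CONVERGENCE, AND DIVERGENCE

Unless stated otherwise, the results concern iteration (3). Appendix A contains the proofs.

**Theorem 1** (Convergence). *Suppose that the estimates are centered and $\lambda>(1-\mu/2)H$, which includes every $\lambda\ge H$. Under (1), $\mathbb EA_T\to0$. If $\eta_t=4/(t+1)$, then $\mathbb EA_T=\mathcal O(1/T)$, with a problem-dependent constant.*

**Theorem 2** (Divergence). *There are universal constants $c,C>0$ with the following property. Let $\gamma,\delta\in(0,1)$ and $\lambda=(1-\delta)H$. There exist an MDP with at most $C/\delta$ states, whose expert is uniform, and a nonempty open set of initial policies such that*

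$$\liminf_{t\to\infty}\frac{\log A_t}{t}>0\qquad\text{and}\qquad\liminf_{t\to\infty}\mathrm{TV}(\rho_t,\rho_E)\ge\frac\gamma3$$

*for exact estimates and every step-size sequence in $[0,c\delta]$.*

The schedule $\eta_t=c\delta/t$ is allowed in Theorem 2. It satisfies (1) and is square-summable. The two theorems therefore give the following.

**Corollary 1** (Exact threshold). *Fix $\gamma$ and $\lambda>0$, and use exact estimates. Then $\pi_t\to\pi_E$ for every finite MDP, all full-support $\pi_E$ and $\pi_1$, and every schedule satisfying (1), if and only if $\lambda\ge\gamma/(1-\gamma)$.*

The examples must grow as $\lambda$ approaches $H$.

**Proposition 1** (Number of states). *Suppose that the estimates are exact, $\eta_t\to0$, and $\lambda>(1-1/S)H$. Then $A_t=\mathcal O(t)$.*

Thus, at $\lambda=(1-\delta)H$, the smallest MDP that admits exponential divergence with exact estimates and vanishing step sizes has between $1/\delta$ and $C/\delta$ states.

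For $H/2<\lambda<H$, divergence coexists with local stability.

**Proposition 2** (Local convergence). *Suppose that the estimates are exact, $\sum_t\eta_t=\infty$, and $\inf_t\lambda(1-\eta_t)>H/2$. On every finite MDP, $A_t$ decreases to zero whenever $\pi_1$ is close enough to $\pi_E$.*

**Other regularizers.** The *fork* is the three-state MDP whose initial state has two actions, leading to two different absorbing states. Let $p$ denote the probability of the first action.

**Proposition 3** (Absence of a threshold). *In the MD target and the policy step, replace KL by the Bregman divergence of a regularizer $\Omega$. Suppose that $\omega(p)=\Omega(p,1-p)$ is $C^2$ on $(0,1)$, with $\omega''>0$ and $p\,\omega''(p)\to0$ as $p\to0$. For every $\lambda$ and $\gamma$, some expert $p_E$ on the fork is repelling: near $p_E$, each step with exact estimates and $\eta_t\in[0,1]$ at least doubles $|\omega'(p_t)-\omega'(p_E)|$.*

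This covers the Tsallis regularizers of index greater than one and the exp, cos and sin regularizers of Han et al.

## 5 AN MDP THAT ACCUMULATES OVERSHOOTS

We describe the construction for $1<\alpha\le2$. Larger $\alpha$ needs only the fork.

**Mechanism.** Call the negative log-probability of an action or state its *depth*. Suppose that an action of depth $x$ is the only route to an absorbing goal. The discriminator can then raise its logit by $(1+\varepsilon)x$, for any $\varepsilon\le\alpha-1$. The action becomes the most likely one and pushes the others down by $\varepsilon x$. On the fork these overshoots die out when $\varepsilon<1$.

We let $n=5/\varepsilon$ actions overshoot in turn, so that each collects about $n$ pushes before its own turn comes. While an action waits, auxiliary routes keep its goal supplied, and the discriminator does not see its growing depth. These routes must close abruptly, because a slow closure would let the action recover gradually. A chain of $L\asymp\sqrt n$ decisions achieves this: it turns depth $w$ at its entrance into depth of order $L^2w$ at its exit in two iterations. Addressing each goal by a pair of chains keeps the number of states linear in $n$.

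**Parameters.** Let $h$ be the least multiple of $168$ with $h\ge10^5$ and $h^2\ge5/\delta$. Set

$$n=h^2,\qquad\varepsilon=5/n,\qquad L=7h,\qquad m=8L .$$

Then $3m$ divides $n$, and $1+\varepsilon<\alpha$. We have not optimized the constants. A small $\kappa>0$ is chosen in the proof.

A *line* is a subset $I\subset\mathbb Z_n$ of one of two kinds. The *fast* lines are the residue classes modulo $3m$. The *slow* lines are the $n/m$ consecutive blocks of length $m$. Each element of $\mathbb Z_n$ lies in one line of each kind.

**States and transitions.** The MDP starts at a root. It has an absorbing sink $o$, absorbing goals $g_i$ for $i\in\mathbb Z_n$, and a chain $s_{I,0},\dots,s_{I,L}$ for each line $I$.

- The root has actions $i\in\mathbb Z_n$. Action $i$ leads to $g_i$ with probability $(1+\varepsilon)/\alpha$. With probability $\kappa$ it leads to $s_{I,0}$, for a uniformly chosen line $I\not\ni i$. Otherwise it leads to $o$.
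- For $k<L$, state $s_{I,k}$ has two actions. *Stay* returns to $s_{I,k}$. *Go* leads to $s_{I,k+1}$ with probability $1/(2\alpha)$, and otherwise to $o$.
- State $s_{I,L}$ has one action. It returns to $s_{I,L}$ with probability $1-\kappa$, and otherwise leads to $g_{i+3}$ for a uniformly chosen $i\in I$.

There are $2+n+(3m+n/m)(L+1)=\mathcal O(1/\delta)$ states. The expert is uniform at every state.

## 6 RELATED WORKS

**Mirror descent IRL.** The closest work is Han et al. (2022). Their step-size analysis adapts Lei & Zhou (2020), omits $b_t$, and leaves the unbounded KL case for future work. Theorem 1 reduces the full iteration to the scalar recursion used in those papers. Schlaginhaufen & Kamgarpour (2026) prove statistical fast rates and a local lower bound for IRL. Our obstruction is dynamical and persists with unlimited data.

**Distribution matching.** Arenz & Neumann (2020) obtain convergent imitation methods by repeatedly optimizing a bound on a reverse KL divergence. Their reward also combines a density ratio with a log-policy. Lee et al. (2019) observe that greedy state-marginal matching can oscillate, and use fictitious play to prevent it. Corollary 1 gives the exact proximal weight that rules out oscillation on every finite MDP.

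**Relative smoothness.** With $\eta_t=0$, iteration (3) is mirror descent on $\mathrm{KL}(\rho_\pi\|\rho_E)$ with step $1/\lambda$, in the conditional-entropy geometry of Neu et al. (2017). Lemma 1(a) says that this objective is $H$-smooth relative to that geometry. The sufficient condition is therefore the one expected from Bauschke et al. (2017) and Lu et al. (2018), and Theorem 1 builds on their argument. Bauschke et al. permit longer steps in proportion to a symmetry coefficient, which is zero for the entropy. A similar gap between local and global guarantees appears for over-relaxed Sinkhorn iterations (Thibault et al., 2021; Lehmann et al., 2022). To our knowledge, the necessity of $\lambda\ge H$ and the optimal size of the examples are new. Theorem 2 includes the case $\eta_t=0$.

## 7 DISCUSSION AND CONCLUSIONS

With exact updates and Shannon regularization, the convergence theorem of MD-AIRL extends to its full reward, on all finite MDPs, precisely when $\lambda\ge\gamma/(1-\gamma)$. Below this weight, making the MD steps smaller does not restore the guarantee. A uniform initialization does not restore it either. Choose a rational policy in the open set of Theorem 2, and split each action into identical copies in proportion to its probability. If the expert divides its mass equally among the copies, the dynamics are unchanged and $\pi_1$ is uniform.

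Practical implementations take only a few actor-critic steps per discriminator update, so our examples do not imply that they fail. They show that a general guarantee for small $\lambda$ needs a further ingredient, such as this extra damping or structure in the MDP. We do not determine the best problem-dependent margin in Theorem 1. Proposition 1 excludes exponential growth in small MDPs, but it does not exclude bounded oscillation.

# A PROOFS

## A.1 PROOF OF LEMMA 1

The flow equation is $\rho_\pi=(1-\gamma)\nu+\gamma q_\pi P$. Joint convexity, data processing and the chain rule give

$$\mathrm{KL}(\rho_\pi\|\rho_{\pi'})\le\gamma\,\mathrm{KL}(q_\pi\|q_{\pi'})=\gamma\,\mathrm{KL}(\rho_\pi\|\rho_{\pi'})+\gamma D(\pi\|\pi').$$

This proves (a).

The map $\mathcal T$ is a $\gamma$-contraction because log-sum-exp is $1$-Lipschitz in the sup norm. Let $V=v/(1-\gamma)$ and $\pi^+\propto\phi_te^{\alpha Pv}$. The fixed-point equation says that $\lambda\log(\pi^+/\phi_t)=b_t+\gamma PV-V$. Integrating against $q_\pi$ and using the flow equation yields

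$$\langle\rho_\pi,b_t\rangle-\lambda D(\pi\|\phi_t)=\langle\nu,v\rangle-\lambda D(\pi\|\pi^+).$$

Hence $\pi_{t+1}=\pi^+$ and (4) holds. □

## A.2 PROOF OF THEOREM 1

**One step with an exact estimate.** Let $\eta=\eta_t\in[0,1]$, and let $\beta\in(0,1]$ satisfy $\beta H\le\lambda(1-\eta)$. Write

$$F=\mathrm{KL}(\rho_{t+1}\|\rho_E),\qquad G=\mathrm{KL}(\rho_E\|\rho_t),\qquad r(s)=-\log\sum_a\pi_t(a|s)^{1-\eta}\pi_E(a|s)^\eta .$$

The Hölder and Jensen inequalities give

$$0\le r(s)\le\eta\,\mathrm{KL}(\pi_t^s\|\pi_E^s)\le\eta\Lambda,\qquad\Lambda=\max_{s,a}\log\frac1{\pi_E(a|s)}. \tag{5}$$

For every $\pi$,

$$D(\pi\|\phi_t)=(1-\eta)D(\pi\|\pi_t)+\eta D(\pi\|\pi_E)-\langle\rho_\pi,r\rangle. \tag{6}$$

Apply (6) and Lemma 1(a) to $\pi_{t+1}$. Since $\mathrm{KL}(\rho_{t+1}\|\rho_t)=F+\langle\rho_{t+1},b_t\rangle$, we obtain

$$J_t\le(1-\beta)\langle\rho_{t+1},b_t\rangle-\beta F+\lambda\langle\rho_{t+1},r\rangle. \tag{7}$$

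Now put $\pi=\pi_E$ in (4) and (6). Pinsker's inequality bounds $\langle\rho_{t+1}-\rho_E,r\rangle$ by $\|r\|_\infty\sqrt{F/2}$. Therefore

$$\lambda A_{t+1}\le\lambda(1-\eta)A_t+(1-\beta)\langle\rho_{t+1},b_t\rangle-G-\beta F+\lambda\|r\|_\infty\sqrt{F/2}. \tag{8}$$

The function $f=b_t-1+e^{-b_t}$ is nonnegative, and $\langle\rho_E,f\rangle=G$. By Pinsker's inequality again,

$$\langle\rho_{t+1},b_t\rangle=\langle\rho_{t+1},f\rangle+\sum_s\frac{(\rho_{t+1}-\rho_E)(s)\,(\rho_E-\rho_t)(s)}{\rho_E(s)}\le\frac{G+\sqrt{FG}}\mu .$$

For all large $t$ we may take $\beta=1-\mu/2\ge1/2$. Then $(1-\beta)\langle\rho_{t+1},b_t\rangle\le\frac34G+\frac14F$. The last four terms of (8) total at most

$$-F/4+\lambda\eta\Lambda\sqrt{F/2}\le\lambda^2\eta^2\Lambda^2/2 .$$

Thus

$$A_{t+1}\le(1-\eta)A_t+\lambda\Lambda^2\eta^2/2. \tag{9}$$

**Centered estimates.** Condition on the past. Let $\phi^0$ and $\pi^0$ be the target and next policy that an exact estimate would produce from $\pi_t$. Then $\log\phi_t=\log\phi^0+\zeta$, where

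$$\zeta(s,a)=\eta\xi_t(s,a)-\log\sum_{a'}\phi^0(a'|s)e^{\eta\xi_t(s,a')} .$$

We have $\|\zeta\|_\infty\le2\eta B$. Jensen's inequality and Hoeffding's lemma give $-\eta^2B^2/2\le\mathbb E\zeta\le0$. Applying (4) for both targets, at $\pi_E$ and at $\pi_{t+1}$, gives

$$A_{t+1}=D(\pi_E\|\pi^0)-D(\pi_{t+1}\|\pi^0)+\langle q_{t+1}-q_{\pi^0},\zeta\rangle+\langle q_{\pi^0}-q_E,\zeta\rangle .$$

By Lemma 1(a), $\mathrm{KL}(q_{t+1}\|q_{\pi^0})\le(1+H)D(\pi_{t+1}\|\pi^0)$. Pinsker's inequality then bounds the sum of the two middle terms by $(1+H)\|\zeta\|_\infty^2/2$. The last term has mean at most $\eta^2B^2/2$, and (9) bounds the first. For some constant $C_1$ and all large $t$, it follows that

$$\mathbb EA_{t+1}\le(1-\eta_t)\mathbb EA_t+C_1\eta_t^2 .$$

Each $\mathbb EA_t$ is finite, because the update is continuous and the noise is bounded.

For any $\theta>0$, eventually $\mathbb EA_{t+1}-\theta\le(1-\eta_t)(\mathbb EA_t-\theta)$. Hence (1) gives $\limsup\mathbb EA_t\le\theta$. For $\eta_t=4/(t+1)$, the bound $\mathbb EA_t\le M/t$ is preserved for all large $t$ whenever $M\ge6C_1$. Taking $M$ large enough starts the induction. □

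## A.3 PROOF OF THEOREM 2

If $\alpha>2$, use the fork with the uniform expert. Lemma 1(b) gives $\operatorname{logit}p_{t+1}=(1-\eta_t-\alpha)\operatorname{logit}p_t$. Both conclusions follow for every $p_1\ne1/2$.

Now let $1<\alpha\le2$. We use the MDP of Section 5 and allow any $\eta_t\in[0,1/(200n)]$. This interval contains $[0,c\delta]$ for a universal $c>0$. We require $\kappa<\min\{0.1,\,1-(1+\varepsilon)/\alpha\}$.

**Coordinates.** Describe a policy by

$$x_i=\log\frac{\max_{i'}\pi(i'|\mathrm{root})}{\pi(i|\mathrm{root})},\qquad c_{I,k}=\log\frac{\pi(\mathrm{stay}|s_{I,k})}{\pi(\mathrm{go}|s_{I,k})}\quad(0\le k<L).$$

Define a depth function $d$ on the non-root states by $d(o)=0$ and

$$e_I=\min_{i\notin I}x_i,\qquad d(s_{I,k})=e_I+\sum_{k'<k}c_{I,k'},\qquad d(g_i)=\min\Big\{x_i,\ \min_{I\ni i-3}d(s_{I,L})\Big\}.$$

Primes denote the coordinates after one iteration with step $\eta$.

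**Lemma 2** (Piecewise linear dynamics). *If all $c_{I,k}\ge0$, then $x'_i=\tilde x_i-\min_{i'}\tilde x_{i'}$, and*

$$\tilde x_i=(1-\eta)x_i-(1+\varepsilon)d(g_i)+\mathrm{err}, \tag{10}$$

$$c'_{I,k}=(\tfrac12-\eta)c_{I,k}+(\alpha-\tfrac12)d(s_{I,k})+\mathrm{err}. \tag{11}$$

*Each error term has absolute value at most $C_2+4\kappa\|d\|_\infty/(1-\gamma)$, where $C_2$ depends only on the MDP.*

*Proof of Lemma 2.* Here $\mathcal O(1)$ depends only on the MDP. The transition graph is acyclic apart from self-loops, and a self-loop multiplies a visitation probability by a factor in $[1,1/(1-\gamma)]$. Also,

$$\pi(i|\mathrm{root})\in[e^{-x_i}/n,\,e^{-x_i}],\qquad \pi(\mathrm{go}|s_{I,k})\in[e^{-c_{I,k}}/2,\,e^{-c_{I,k}}].$$

Summing over the finitely many loop-free paths gives $-\log\rho_t=d+\mathcal O(1)$ on the non-root states. Hence $b_t=d+\mathcal O(1)$ there.

Next we evaluate $\mathcal Td$. At $s=s_{I,k}$ with $k<L$, the sum inside the logarithm is

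$$\phi_t(\mathrm{stay}|s)e^{\alpha d(s)}+\phi_t(\mathrm{go}|s)e^{(d(s)+c_{I,k})/2}.$$

We have $\phi_t(\mathrm{stay}|s)\ge1/2$ and $\phi_t(\mathrm{go}|s)\le e^{-c_{I,k}/2}$. The sum therefore lies between $e^{\alpha d(s)}/2$ and $2e^{\alpha d(s)}$, so $(\mathcal Td-d)(s)=\mathcal O(1)$. The same holds at absorbing states. At $s_{I,L}$ the residual has absolute value at most $\mathcal O(1)+\kappa\|d\|_\infty$. The non-root states form a closed set, so on them contraction gives

$$\|v-d\|_\infty\le\mathcal O(1)+\kappa\|d\|_\infty/(1-\gamma).$$

Substituting into $\pi_{t+1}\propto\phi_te^{\alpha Pv}$ gives (10) and (11). In (10), transitions into the chains contribute a further error of at most $2\kappa\|d\|_\infty$. □

**The invariant.** At time $t$, root action $i$ has *age* $j=(t-i)\bmod n$, and we write $x^{(j)}$ for its coordinate. For $t\ge1$, let $z_t=-\min_i\tilde x_i$ be the overshoot in iteration $t$. For $t\le0$, set $z_t=W(1+5/n)^t$, where $W$ is a large constant. Define

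$$w_t=\frac1n\sum_{u=1}^nz_{t-u},\qquad\Sigma_j(t)=\sum_{u=1}^jz_{t-u},\qquad R_j=6m+\frac j{100}+20L\,(j-n+3)_+ .$$

Our parameters ensure $R_j\le n/50$ for $j<n$. For a line $I$, let $\tau_I=\min\{u\ge1:t-u\in I\}$, with times read modulo $n$. Thus $1\le\tau_I\le n$.

We prove the following for all $t\ge1$, where $w=w_t$.

1. For every $u<t$, $4w_u\le z_u\le6w_u$ and $w_{u+1}\ge(1+1/n)w_u$.
2. $x^{(0)}=0$, $x^{(1)}\le6w$, and $x^{(j)}\ge3w$ for $j\ge1$.
3. $|\Sigma_j(t)-x^{(j)}|\le R_jw$ for every $j$.
4. $5^{-\tau_I}w\le c_{I,k}\le20n\,8^k(3/4)^{\tau_I}w$ for all $I$ and $k$.
5. If $t-2\in I$, then $c_{I,k}\ge kw/20$. If $I$ is fast and $t-1\in I$, then $c_{I,k}\le10w$.

These conditions imply $x_i\le1.02nw$ and $\|d\|_\infty\le22n\,8^Lw$. Choose $\kappa$ small, and then $W$ large, so that the errors in Lemma 2 are at most $10^{-n}w$ whenever the invariant holds. This is possible because $w_t\ge w_1$ and $w_1$ is proportional to $W$.

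**Initialization.** For $u\le0$ we have

$$\frac{z_u}{w_u}=\frac5{1-(1+5/n)^{-n}}\in[5,6],\qquad w_{u+1}=(1+5/n)w_u .$$

This gives condition 1 at $t=1$. Set $x^{(j)}=\Sigma_j(1)$. Set $c_{I,k}=(k+1)w_1$ if $-1\in I$, and $c_{I,k}=2\cdot5^{-\tau_I}w_1$ otherwise. The inequalities in conditions 2–5 then hold strictly, and the action of age zero is the unique most likely root action. The invariant therefore holds on an open set of policies.

Assume now that the invariant holds at time $t$.

**Step 1: depths of the goals.** If $t\notin I$, then $e_I=0$. If $t\in I$, then $3w\le e_I\le1.02nw$. If moreover $I$ is fast, then $e_I\le x^{(1)}\le6w$. Since $8(3/4)^8<0.81$, condition 4 gives

$$\tau_I>m\quad\Longrightarrow\quad\sum_kc_{I,k}\le20n(0.81)^Lw\le w/1000. \tag{12}$$

Let action $i$ have age $j$, and consider the two lines that contain $i-3$.

- *Age $j=n-1$.* Both lines contain $t-2$. By condition 5, their exits have depth at least $L(L-1)w/40>1.02nw$. Hence $d(g_i)=x_i$.
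- *Age $j=n-2$.* The fast line contains $t-1$ but not $t$. By condition 5, $d(g_i)\le10Lw$.
- *Age $j=n-3$.* The fast line contains $t$ and has $\tau_I=3m$. By (12), $d(g_i)\le7w$.
- *Ages $m\le j\le n-4$.* Put $\sigma=t-(i-3)$. The slow line meets $\{t-m,\dots,t\}$ only if $\sigma\in(-m,2m)$ modulo $n$. The fast line meets this set only if $\sigma\in[0,m]$ modulo $3m$. Together these force $\sigma\in[0,m]$ modulo $n$, whereas $\sigma\equiv j+3\in[m+3,n-1]$. So one of the lines has $e_I=0$ and $\tau_I>m$, and $d(g_i)\le w/1000$.
- *Ages $j<m$.* Conditions 1 and 3 give $d(g_i)\le x_i\le(6m+n/50)w$.

In every case except the first, $d(g_i)\le nw/10$.

**Step 2: conditions 1 and 2.** Since $\Sigma_{n-1}(t)=nw-z_{t-n}$, we have $0.97nw\le x^{(n-1)}\le1.02nw$. For this action, (10) gives

$$\tilde x_i=-(\varepsilon+\eta)x_i+\mathrm{err}\in[-5.2w,\,-4.8w].$$

For every other action, $x_i\ge d(g_i)$ gives

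$$\tilde x_i\ge-(\varepsilon+\eta)d(g_i)-|\mathrm{err}|\ge-w .$$

Thus the action of age $n-1$ becomes the most likely one, and $4.8w\le z_t\le5.2w$.

Condition 1 gives $w_{t-n}\le w/2$, so $z_{t-n}\le3w$. From $w_{t+1}=w+(z_t-z_{t-n})/n$ we get

$$(1+1/n)w\le w_{t+1}\le1.01w .$$

This proves condition 1 at time $t+1$. Every other action has $x'_i\ge3.8w\ge3w_{t+1}$. The action that had age zero has $x'_i=z_t+\mathrm{err}\le6w$. This proves condition 2.

**Step 3: condition 3.** The claim is trivial for the new action of age zero. For an action of age $j\le n-2$, the difference $\Sigma_j-x^{(j)}$ changes in one iteration by

$$x_i-\tilde x_i=\eta x_i+(1+\varepsilon)d(g_i)+\mathrm{err}.$$

This is at least $-w/100$, so the lower bound in condition 3 is preserved. By Step 1, it is at most $w/100$ for $m\le j\le n-4$, and at most $20Lw$ for $j\in\{n-3,n-2\}$. In both cases it is at most $(R_{j+1}-R_j)w$. For $j<m$, the upper bound follows directly from $x'_i\ge0$ and $\Sigma_{j+1}(t+1)\le6mw$.

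**Step 4: conditions 4 and 5.** Equation (11) gives

$$\tfrac14c_{I,k}+\tfrac12d(s_{I,k})-10^{-n}w\ \le\ c'_{I,k}\ \le\ \tfrac12c_{I,k}+\tfrac32d(s_{I,k})+10^{-n}w. \tag{13}$$

Put $U=20n(3/4)^{\tau_I}w$. Since $\sum_{k'<k}8^{k'}\le8^k/7$, the right side is at most $\frac57 8^kU+\frac32e_I+10^{-n}w$.

If $t\notin I$, then $e_I=0$ and $\tau_I$ increases by one. Using $\tau_I\le n$, we obtain

$$5^{-\tau_I-1}w_{t+1}\le c'_{I,k}\le\tfrac34 8^kU .$$

If $t\in I$, then $\tau_I$ resets to one. Using $U\le15nw$ and $3w\le e_I\le1.02nw$, we obtain $w_{t+1}\le c'_{I,k}\le15n\,8^kw$. This proves condition 4.

If $t-1\in I$, condition 4 gives $c_{I,k}\ge w/5$ and $d(s_{I,k})\ge kw/5$. Then (13) gives $c'_{I,k}\ge kw_{t+1}/20$. If $I$ is fast and $t\in I$, then (12) and $e_I\le6w$ give $d(s_{I,k})\le6.001w$, so $c'_{I,k}\le10w$. This proves condition 5 and completes the induction.

**Conclusion.** We have $w_t\ge(1+1/n)^{t-1}w_1$. The root has mass $1-\gamma$, so

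$$A_t\ge(1-\gamma)\Big(\frac1n\sum_ix_i-\log n\Big)\ge(1-\gamma)(w_t-\log n).$$

The root action $t\bmod n$ has probability at least $1-ne^{-3w_t}$. Hence $\liminf_t\rho_t(g_{t\bmod n})\ge\gamma/2$. Every goal has $\rho_E(g_i)\le\gamma(1/n+\kappa)<\gamma/6$, which gives the total variation bound. □

## A.4 PROOF OF PROPOSITION 1

Choose $\beta\in(1-1/S,1)$ with $\beta H<\lambda$. Then (7) holds for all large $t$. For each state $s$, let $\pi_{[s]}$ be a policy that maximizes $\rho_\pi(s)$. Put $\theta=1-S(1-\beta)>0$. The set of occupancy measures is convex, so some stationary policy $\pi^\circ$ has

$$q_{\pi^\circ}=\theta q_E+(1-\beta)\sum_sq_{\pi_{[s]}} .$$

Then $\rho_{\pi^\circ}\ge(1-\beta)\rho_{t+1}$ at every state. Equations (4)–(7) give

$$\lambda D(\pi^\circ\|\pi_{t+1})\le\lambda D(\pi^\circ\|\pi_t)-\big\langle\rho_{\pi^\circ}-(1-\beta)\rho_{t+1},\,b_t\big\rangle+2\lambda\Lambda .$$

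Since $b_t\ge\log\mu$, the increments of $D(\pi^\circ\|\pi_t)$ are bounded above. Therefore

$$\theta A_t\le\langle q_{\pi^\circ},-\log\pi_t\rangle=D(\pi^\circ\|\pi_t)+\mathcal O(1)=\mathcal O(t).\qquad\square$$

## A.5 PROOF OF PROPOSITION 2

Inequality (8) holds for all $t$ with one $\beta\in(1/2,1]$. The update is continuous and fixes $\pi_E$. So $\rho_t$ and $\rho_{t+1}$ tend to $\rho_E$ as $A_t\to0$, uniformly in $\eta\in[0,1]$. Young's inequality and a second-order expansion of KL give

$$\langle\rho_{t+1}-\rho_E,b_t\rangle\le\tfrac12\chi^2(\rho_{t+1}\|\rho_E)+\tfrac12\langle\rho_E,b_t^2\rangle=(1+o(1))(F+G).$$

Since $\langle\rho_E,b_t\rangle=G$, it follows that

$$(1-\beta)\langle\rho_{t+1},b_t\rangle-G-\beta F\le-(2\beta-1-o(1))(F+G).$$

Near $\pi_E$, (5) gives $\|r\|_\infty=\mathcal O(\eta A_t)$. Maximizing the right side of (8) over $F$ yields

$$A_{t+1}\le(1-\eta)A_t+\mathcal O(\eta^2A_t^2)\le(1-\eta/2)A_t$$

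whenever $A_t$ is small enough. The claim follows from $\sum_t\eta_t=\infty$. □

## A.6 PROOF OF PROPOSITION 3

For $p_t$ near $p_E$, the next policy is interior. Its first-order condition is

$$\omega'(p_{t+1})=(1-\eta)\omega'(p_t)+\eta\,\omega'(p_E)-\alpha(\operatorname{logit}p_t-\operatorname{logit}p_E).$$

As a function of $\omega'(p_t)$, the right side fixes $\omega'(p_E)$ and has slope

$$1-\eta-\frac{\alpha}{p_t(1-p_t)\omega''(p_t)} .$$

Choose $p_E$ so small that the fraction exceeds $4$ at $p_E$. The slope is then below $-2$ on a neighborhood of $p_E$, for every $\eta\in[0,1]$. □
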